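\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dom}{\textnormal{dom}\,}
\newcommand{\prox}{\textnormal{Prox}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The adaptive stepsize rule of PDLP:\\ convergence with finite bounds, divergence without}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PDLP is a widely used first-order solver for linear programs. Its stepsizes come from a heuristic whose convergence has been open since the solver was introduced in 2021. These stepsizes have no upper bound and their relative changes need not be summable, so existing analyses do not apply. We settle the question. On saddle-point problems with bounded domains, increasing iterate averaging turns the unmodified rule into a method with an $O(T^{-0.6})$ rate. Building on the same weighted sums, we show that PDLP, with its adaptive restarts and an eventually constant primal weight, reaches every tolerance on linear programs with finite variable bounds and a nonempty, bounded dual solution set. The finite bounds cannot be dropped. On the program $\min\{cx : x=0,\ x\ge -1\}$, PDLP with its default start, restarts and primal weight updates diverges for all but a vanishing fraction of large costs $c$.
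\end{abstract}

\section{Introduction}

We study the saddle-point problem
\begin{align}
\min_{x}\max_{y}\ \cL(x,y):=\langle Kx,y\rangle+g(x)-h^*(y), \label{eq:spp}
\end{align}
where $g$ and $h^*$ are convex. The accuracy of a pair is measured by its \textit{saddle-point residual} (SPR), $\sup_{y'}\cL(x,y')-\inf_{x'}\cL(x',y)$. Matrix games, extensive-form games and linear programs (LPs) all have this form. The primal-dual algorithm (PDA, also called PDHG) of \cite{cp11,cp16} solves \eqref{eq:spp} with a constant stepsize of order $1/\|K\|$. The LP solver PDLP \cite{pdlp21,pdlp25} combines PDA with averaging, restarts and an adaptive stepsize rule. It is part of Google's OR-Tools, and variants of it appear in COPT, FICO Xpress, HiGHS and NVIDIA cuOpt \cite{pdlp25}.

The rule accepts a step whenever one inequality from the analysis of PDA holds along that step. After iteration $t$, it lets the stepsize grow by a factor of up to $1+(t+1)^{-0.6}$. Its designers state that they have no convergence proof for it \cite[\S3.6]{pdlp21}, \cite[\S3]{pdlp25}, and in October 2026 the question was still reported as open \cite[\S C.1]{sul26}.

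The closest result is that of \cite{goldstein13}, which introduced backtracking on this inequality and proved convergence when one of the two domains is bounded. It requires bounded stepsizes, summable relative decreases and a fixed margin in the test. PDLP enforces none of the three. Summability is also assumed in \cite{chambolle23}, and both \cite{chambolle23} and \cite{fercoq24} keep the classical bound on the product of the stepsizes. The linesearch of \cite{malitsky18} allows increases, but it changes the extrapolation parameter and uses a stronger test. The theory of restarts \cite{restarts23} assumes a constant stepsize. For the PDLP rule itself, \cite{prasad26} bounds the number of trials within one iteration.

Our starting point is the \textit{increasing iterate averaging schemes} (IIAS) of Gao, Kroer and Goldfarb \cite{gkg19}. They leave an algorithm untouched, multiply its one-step \textit{critical inequality} by nondecreasing weights, and sum by parts on a bounded domain. (For mirror-type methods, see also \cite{bn19}.) They do this to improve the numerical performance of methods already known to converge. We use it to prove convergence in the first place: weights that grow as fast as the stepsizes absorb all of the variation in the stepsizes.

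\textbf{Summary of contributions }
First, we give an IIAS under which the PDLP rule has SPR $O(T^{-0.6})$ on every problem \eqref{eq:spp} with bounded domains (Theorem \ref{thm:iias}). Second, we treat LPs with finite variable bounds, whose dual domain is unbounded. Under a Slater-type condition and with an eventually constant primal weight, PDLP with its adaptive restarts reaches every tolerance (Theorem \ref{thm:box}). Neither result caps or otherwise alters the stepsizes. Third, we show that the general question has a negative answer: one infinite bound can make PDLP diverge, on an LP with one variable and a unique primal-dual solution (Theorem \ref{thm:div}). All statements concern the published pseudo-code in exact arithmetic, without presolve.

\textbf{Organization }
Section \ref{sec:pda} states the rule and analyzes it with IIAS. Section \ref{sec:box} adds restarts and treats finite variable bounds. Section \ref{sec:div} gives the counterexample. The two longer proofs are in Appendix \ref{app}.

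\section{The adaptive primal-dual algorithm}\label{sec:pda}

\textbf{Problem setup and notation }
Let $g,h^*$ be proper, closed, convex functions on Euclidean spaces, and let $K\ne0$ be linear. Write $z=(x,y)$ and $Z=\dom g\times\dom h^*$. The initial point $z^0$ lies in $Z$. For a \textit{primal weight} $\omega>0$, let $\|z\|_\omega^2=\omega\|x\|^2+\|y\|^2/\omega$. Set
\[
\eps_t=(t+1)^{-0.3},\qquad \gamma_t=(t+1)^{-0.6},\qquad t=1,2,\dots
\]
The rule of \cite[Algorithm 2]{pdlp25} is listed as Algorithm \ref{alg:step}.\footnote{We number iterations from $1$, since the factor $1-\eps_t$ vanishes at $t=0$. The Lagrangian in \cite{pdlp21,pdlp25} is written with $-K$. We orient the inner product in $\bar\eta$ so that the test is the inequality of \cite{cp16} that those papers cite. The rule is also stated with the absolute value of this inner product \cite{sul26}. All of our proofs apply to that version without change.}

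\begin{algorithm}[ht]
\caption{Iteration $t$ of PDA with the PDLP stepsize rule}\label{alg:step}
\begin{algorithmic}
\STATE {\bfseries Input:} point $z=(x,y)$, trial stepsize $\eta$, primal weight $\omega$.
\STATE (a) Compute $x'=\prox_{(\eta/\omega)g}(x-\frac{\eta}{\omega}K^*y)$ and $y'=\prox_{\eta\omega h^*}(y+\eta\omega K(2x'-x))$.
\STATE (b) Let $\bar\eta=\|z'-z\|_\omega^2/(2\langle K(x'-x),y'-y\rangle)$ if the denominator is positive, and $\bar\eta=\infty$ otherwise.
\STATE (c) Let $\eta'=\min\{(1-\eps_t)\bar\eta,\ (1+\gamma_t)\eta\}$.
\STATE (d) If $\eta\le\bar\eta$, set $z^t=z'$ and $\eta_t=\eta$, and pass $\eta'$ on as the next trial stepsize. Otherwise, set $\eta\leftarrow\eta'$ and go to (a).
\end{algorithmic}
\end{algorithm}

Since $\bar\eta\ge1/\|K\|$ and each rejection shrinks $\eta$ by at least the factor $1-\eps_t$, the loop ends. If $\hat\eta$ is the very first trial stepsize, then $1-\eps_t>1/6$ gives
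\begin{align}
\eta_{t+1}\le(1+\gamma_t)\eta_t,\qquad \eta_t\ge\eta_{\min}:=\min\Big\{\hat\eta,\frac1{6\|K\|}\Big\}. \label{eq:steps}
\end{align}
A constant $\omega$ can be removed by the change of variables $(\sqrt\omega x,y/\sqrt\omega)$, so in this section $\omega=1$. The critical inequality is that of \cite{cp16}. We recall its proof because it needs no bound on $\eta_t\|K\|$.

\begin{lemma}\label{lem:crit}
For $z\in Z$, let $N_t=\frac12\|z^t-z\|^2$ and $C_t=\langle K(x^t-x),y^t-y\rangle$. If iteration $t$ starts from $z^{t-1}$, then
\[
\cL(x^t,y)-\cL(x,y^t)\le\frac{N_{t-1}-N_t}{\eta_t}+C_t-C_{t-1}.
\]
\end{lemma}
\begin{proof}
Let $\Delta z=z^t-z^{t-1}$. Adding the three-point inequalities of the two proximal steps bounds the left side by
\[
\big(N_{t-1}-N_t-\tfrac12\|\Delta z\|^2\big)/\eta_t+\langle K(x^t-x),\Delta y\rangle+\langle K\Delta x,y^t-y\rangle .
\]
The last two terms sum to $C_t-C_{t-1}+\langle K\Delta x,\Delta y\rangle$. Acceptance means $2\eta_t\langle K\Delta x,\Delta y\rangle\le\|\Delta z\|^2$.
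\end{proof}

For positive weights $w_{s+1},\dots,w_T$, define their \textit{total increase}
\[
U(w)=w_{s+1}+\sum_{t=s+2}^T(w_t-w_{t-1})_+ .
\]
Padded with a zero at each end, the weights have total variation $2U(w)$. Hence, for any real numbers $P_t$, summation by parts gives
\begin{align}
\sum_{t=s+1}^Tw_t(P_t-P_{t-1})\le2U(w)\max_{s\le t\le T}|P_t|. \label{eq:sbp}
\end{align}

\begin{lemma}\label{lem:sum}
Let $z^s,\dots,z^T$ be consecutive iterates of Algorithm \ref{alg:step}. Let $S=\sum_{t=s+1}^Tw_t$ and $\bar z=S^{-1}\sum_{t=s+1}^Tw_tz^t$. If $z\in Z$ and $\frac12\|z^t-z\|^2\le\Omega$ for $s\le t\le T$, then
\[
\cL(\bar x,y)-\cL(x,\bar y)\le\frac{\Omega\,\big(U(w/\eta)+2\|K\|U(w)\big)}{S}.
\]
\end{lemma}
\begin{proof}
Multiply the inequality of Lemma \ref{lem:crit} by $w_t$ and sum. Since $0\le N_t\le\Omega$, summation by parts bounds the terms in $N_t$ by $\Omega U(w/\eta)$. Since $|C_t|\le\|K\|N_t$, \eqref{eq:sbp} bounds the rest. Conclude by convexity-concavity.
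\end{proof}

\begin{theorem}\label{thm:iias}
Assume $\Omega=\sup_{z,z'\in Z}\frac12\|z-z'\|^2<\infty$, and let $z^t$ be generated by Algorithm \ref{alg:step}. Choose $w_1=1$ and
\[
\max\Big\{1,\frac{\eta_{t+1}}{\eta_t}\Big\}\le\frac{w_{t+1}}{w_t}\le1+\gamma_t ,
\]
which is possible by \eqref{eq:steps}. Let $S_T=\sum_{t\le T}w_t$ and $\bar z^T=S_T^{-1}\sum_{t\le T}w_tz^t$. Then, for all $T\ge1$ and $z\in Z$,
\[
\cL(\bar x^T,y)-\cL(x,\bar y^T)\le\Big(\frac1{\eta_{\min}}+2\|K\|\Big)\frac{\Omega w_T}{S_T}\le\Big(\frac1{\eta_{\min}}+2\|K\|\Big)\frac{2\Omega}{T^{0.6}}.
\]
\end{theorem}
\begin{proof}
Both $w_t$ and $w_t/\eta_t$ are nondecreasing, so $U(w)=w_T$ and $U(w/\eta)=w_T/\eta_T$. Lemma \ref{lem:sum} gives the first bound. For the second, $S_T/w_T\ge T^{0.6}/2$ holds at $T=1$, and inductively
\[
\frac{S_{T+1}}{w_{T+1}}\ge1+(1-\gamma_T)\frac{S_T}{w_T}\ge\frac{T^{0.6}+1}{2}\ge\frac{(T+1)^{0.6}}2. \qedhere
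\]
\end{proof}

Theorem \ref{thm:iias} covers matrix games and extensive-form games. For the linesearch method analyzed in \cite{gkg19}, the stepsizes limit how fast the weights may grow. Here they force the weights to grow, possibly as fast as $\exp(2.5\,t^{0.4})$. On runs where the relative increases of $\eta_t$ are summable, the smallest admissible weights stay bounded and the first bound is $O(1/T)$.

\section{PDLP with finite variable bounds}\label{sec:box}

An LP is the case
\[
\cL(x,y)=c^\top x+\langle Kx-b,y\rangle,\qquad x\in X,\quad y\in Y=\RR_+^{m_1}\times\RR^{m_2},
\]
where $X$ is a box whose bounds may be infinite. Let $v(x)=\|\Pi_Y(Kx-b)\|$ be the constraint violation and $d(y)=\inf_{x\in X}\cL(x,y)$ the dual function. The \textit{normalized duality gap} \cite{restarts23} at radius $R$ is
\[
\rho(z;R)=R^{-1}\max\{\cL(x,\hat y)-\cL(\hat x,y):\hat z\in X\times Y,\ \|\hat z-z\|_\omega\le R\},
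\]
extended to $R=0$ as a limit. PDLP is listed as Algorithm \ref{alg:pdlp}. The iterations between two restarts form an \textit{epoch}. By default, $z^0=0$ and $\hat\eta=1/\|K\|_\infty$. The initial weight is $\omega=\|c\|/\|b\|$, or $\omega=1$ if $c$ or $b$ vanishes.

\begin{algorithm}[ht]
\caption{PDLP \cite{pdlp21,pdlp25}}\label{alg:pdlp}
\begin{algorithmic}
\STATE {\bfseries Input:} $z_0=z^0$, $\hat\eta$, $\omega$, and $\beta_1,\beta_2\in(0,1)$.
\STATE {\bfseries Epoch $n$}, starting from $z_n$ after iteration $s$: let $\mu(z)=\rho(z;\|z-z_n\|_\omega)$ and, for $n\ge1$, $\mu_n=\rho(z_n;\|z_n-z_{n-1}\|_\omega)$. For $t=s+1,s+2,\dots$:
\STATE (a) Run Algorithm \ref{alg:step}, and let $\bar z^t=\sum_{i=s+1}^t\eta_iz^i/\sum_{i=s+1}^t\eta_i$.
\STATE (b) Let the candidate $z_{\rm c}^t$ be $z^t$ if $\mu(z^t)<\mu(\bar z^t)$, and $\bar z^t$ otherwise.
\STATE (c) Restart from $z_{n+1}=z_{\rm c}^t$ if (i) $\mu(z_{\rm c}^t)\le\beta_1\mu_n$, or (ii) $\mu(z_{\rm c}^{t-1})<\mu(z_{\rm c}^t)\le\beta_2\mu_n$, or (iii) $t-s\ge t/2$.
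\STATE {\bfseries At a restart:} set $\omega\leftarrow(\omega\|y_{n+1}-y_n\|/\|x_{n+1}-x_n\|)^{1/2}$ if both norms lie in $(10^{-10},10^{10})$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:box}
Assume that $X$ is bounded and that the set of maximizers of $d$ on $Y$ is nonempty and bounded. Run Algorithm \ref{alg:pdlp} from any $z^0\in X\times Y$ and any $\hat\eta>0$, with a primal weight that changes only finitely often. Then, for every $\delta>0$, some iterate $z^t$ or average $\bar z^t$ satisfies
\[
v(x)\le\delta\qquad\text{and}\qquad|c^\top x-d(y)|\le\delta .
\]
\end{theorem}

With finite bounds the dual residual of PDLP is zero. Its termination test, applied to both points, therefore succeeds at every tolerance. The assumption on $d$ holds, for example, if the equality rows are independent and some feasible point satisfies all inequalities and bounds strictly.

The proof is in Appendix \ref{app:box}. It first applies \eqref{eq:sbp} to show that the dual iterates are never much larger than the largest stepsize so far. If the stepsizes are bounded, Lemma \ref{lem:sum} then shows that the averages over long epochs become accurate. If they are unbounded, the iterates themselves become accurate shortly before the stepsize sets a record.

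\section{PDLP with an infinite bound}\label{sec:div}

Consider the LP
\begin{align}
\min\ cx\quad\text{subject to}\quad x=0,\quad x\in[-1,\infty). \label{eq:lp}
\end{align}
Here $K=1$ and $b=0$, and the only saddle point is $(0,-c)$. The diagonal scalings of PDLP leave this problem unchanged.

\begin{theorem}\label{thm:div}
Run Algorithm \ref{alg:pdlp} on \eqref{eq:lp} with its default initialization and any $\beta_1,\beta_2\in(0,1)$. For all $c\in[N,2N]$ outside a set of measure $O(N(\log N)^{-3/4})$, the following hold:
\begin{enumerate}[(a)]
\item $|x^t|\ge1$ and $|\bar x^t|\ge1$ for all $t\ge1$;
\item the sequences $x^t$ and $y^t$ are both unbounded;
\item the primal weight is constant after the first iteration.
\end{enumerate}
\end{theorem}

These runs satisfy every assumption of Theorem \ref{thm:box} except the boundedness of $X$. The proof, in Appendix \ref{app:div}, follows a cycle with three phases.

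\textit{Drift.} Suppose $x=-1$ and $y$ exceeds its optimal value by a large amount $R$. Only $y$ moves, so every step is accepted. When $y$ passes its optimal value, the stepsize has grown to $R^{1-o(1)}$, and typically the overshoot is of that size too.

\textit{Kick.} The variable $x$ leaves its bound. The test accepts a stepsize of the order of the overshoot, which sends $x$ to $R^{2-o(1)}$ and $y$ to $R^{3-o(1)}$.

\textit{Collapse.} The next step returns $x$ to its bound. Only now does the test force the stepsize down to about $1$, and a new drift begins at distance $R^{3-o(1)}$.

The cycle can fail if an overshoot happens to be small. We remove the offending costs one cycle at a time, as in the parameter exclusion arguments of one-dimensional dynamics \cite{jakobson81}.

\section{Conclusion}

The PDLP stepsize rule is not convergent for general LPs, and the solver's restarts and primal weight updates do not rescue it. With increasing iterate averaging it converges on bounded domains, and the same weighted sums give a guarantee for restarted PDLP on LPs with finite bounds. We do not know whether the exponent in Theorem \ref{thm:iias} is tight. Theorem \ref{thm:box} gives no rate, and it does not cover unbounded dual solution sets or primal weights that change forever.

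\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:box}}\label{app:box}

Rescale so that the final primal weight is $1$. We ignore finitely many initial epochs, including those with another weight. Constants $C$ may depend on these epochs, on the LP, on $\beta_1,\beta_2$ and on $\delta$. Within an epoch that follows iteration $s$, the symbol $z^s$ denotes the restart point.

Let $r(x)=Kx-b$, $G=\max_X\|r\|$ and $D=\operatorname{diam}X$. Fix a dual solution $y^*$ with value $d^*$, and define the restricted SPR
\[
Q(z)=\max_{\hat x\in X,\ \hat y\in Y,\ \|\hat y\|\le\|y^*\|+1}\big\{\cL(x,\hat y)-\cL(\hat x,y)\big\}=c^\top x+(\|y^*\|+1)v(x)-d(y).
\]
Since $c^\top x+\|y^*\|v(x)\ge\cL(x,y^*)\ge d^*$, we have
\[
Q(z)\ge v(x)+d^*-d(y),\qquad |c^\top x-d(y)|\le(1+\|y^*\|)Q(z).
\]
It therefore suffices to derive a contradiction from the hypothesis
\begin{align}
Q(z^t)\ge\delta\ \text{ and }\ Q(\bar z^t)\ge\delta\ \text{ for all }t\ge1,\text{ for some }\delta>0. \label{eq:hyp}
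\end{align}

There is $\alpha\in(0,G]$ with $\min_{x\in X}\langle r(x),y\rangle\le-\alpha\|y\|$ for all $y\in Y$. Otherwise, by compactness, this minimum would be nonnegative for some unit vector $y\in Y$, and the whole ray $y^*+\RR_+y$ would be optimal. Thus $d(y)\le\max_Xc^\top x-\alpha\|y\|$.

Let $P_t=\langle r(x^t),y^t\rangle$, so that $|P_t|\le G\|y^t\|$. Apply Lemma \ref{lem:crit} at $(\hat x,0)$, where $\hat x$ attains $d(y^{t-1})$. For this point, $C_i=P_i-\langle r(\hat x),y^i\rangle$. The terms $\langle r(\hat x),y^t\rangle$ cancel, and with $B=\|c\|D+D^2/(2\eta_{\min})$ we obtain
\begin{align}
\frac{\|y^t\|^2-\|y^{t-1}\|^2}{2\eta_t}-(P_t-P_{t-1})\ \le\ d(y^{t-1})-c^\top x^t+\frac{D^2}{2\eta_t}\ \le\ B-\alpha\|y^{t-1}\|. \label{eq:drift}
\end{align}
Let $M_T=\max\{1,\eta_1,\dots,\eta_T\}$. By \eqref{eq:steps}, $\log M_T=O(T^{0.4})$.

\begin{lemma}\label{lem:epoch}
If iterations $s+1,\dots,T$ lie in an epoch that follows iteration $s$, and $\gamma_s\le\alpha/(16G)$, then $\Phi:=\max_{s\le t\le T}\|y^t\|\le\|y^s\|+CM_T$.
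\end{lemma}
\begin{proof}
We may assume that the maximum is attained at $T$ and that $\Phi>\max\{\|y^s\|,12GM_T,8B/\alpha\}$. Let $i$ be the last index with $\|y^i\|\le\Phi':=\max\{\|y^s\|,\Phi/2\}$. One step moves $y$ by at most $3GM_T$, so $\|y^t\|\ge\Phi/4$ for $i\le t\le T$. Multiply \eqref{eq:drift} by $\eta_t$ and sum over $i<t\le T$. With $S=\sum_{t=i+1}^T\eta_t$, \eqref{eq:steps} gives $U(\eta)\le M_T+\gamma_sS$. By \eqref{eq:sbp},
\[
\tfrac12(\Phi^2-\Phi'^2)\le2G\Phi(M_T+\gamma_sS)-\tfrac18\alpha\Phi S\le2G\Phi M_T .
\]
Hence $\Phi-\Phi'\le4GM_T$, which proves the claim for either value of $\Phi'$.
\end{proof}

Call a restart \textit{long} if (iii) holds, and \textit{short} otherwise.

\begin{lemma}\label{lem:restarts}
Under \eqref{eq:hyp}, there are infinitely many long restarts. For $T\ge2$, all dual iterates and restart points up to time $T$ have norm at most $CM_T\log T$, and at most $CT^{0.2}$ restarts occur in $(T/2,T]$.
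\end{lemma}
\begin{proof}
We bound $\mu_n$ from both sides. Let $z^+$ be the first iterate of an epoch that starts at $z$, and let $R=\|z^+-z\|$. Then $R>0$, since a fixed point has $Q=0$. For $\hat z\in X\times Y$ within distance $R$ of $z^+$,
\begin{align*}
\cL(x^+,\hat y)-\cL(\hat x,y^+)&=\langle r(x^+),\hat y-y^+\rangle+\langle c+K^*y,x^+-\hat x\rangle+\langle K(x^+-\hat x),y^+-y\rangle\\
&\le GR+DR/\eta_{\min}+2GR,
\end{align*}
where the middle term is bounded by the optimality condition for $x^+$. So $\mu(z^+)\le\bar\mu:=3G+D/\eta_{\min}$. If $\mu_n\ge\bar\mu/\beta_1$, then (i) holds at once and $\mu_{n+1}\le\bar\mu$. A short restart always has $\mu_{n+1}\le\beta\mu_n$, where $\beta=\max\{\beta_1,\beta_2\}$. Hence $\mu_n\le C\beta^j$ at the $j$-th restart of any string of consecutive short restarts.

Next, $Q(z)\ge\alpha\|y\|-C$ and \eqref{eq:hyp} give $Q(z_n)\ge\Phi_n/C$, where $\Phi_n=1+\|y_n\|$. The maximizer defining $Q(z_n)$ lies within $C\Phi_n$ of $z_n$. The maximized function is affine in $\hat z$ and vanishes at $z_n$, so $\rho(z_n;R)\ge Q(z_n)/\max\{R,C\Phi_n\}$. Since $\|z_n-z_{n-1}\|\le C\max\{\Phi_n,\Phi_{n-1}\}$, we get $\min\{1,\Phi_n/\Phi_{n-1}\}\le C\mu_n$.

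Combining the two bounds yields a constant $j_0$ such that
\begin{align}
\Phi_n\le\beta^{j-j_0}\Phi_{n-1}\quad\text{at the $j$-th restart of a string, whenever }j>j_0. \label{eq:string}
\end{align}
Since $\Phi_n\ge1$, every string is finite. Every epoch is finite by (iii), so there are infinitely many long restarts.

The times of long restarts at least double, so there are $O(\log T)$ of them up to time $T$. By \eqref{eq:string}, only $O(\log T)$ restarts up to time $T$ increase $\Phi_n$. By Lemma \ref{lem:epoch} and convexity of the norm, each does so by at most $CM_T$. This proves the norm bound.

Finally, for a string of length $j>j_0$ within $[1,T]$, multiplying the inequalities \eqref{eq:string} gives $\beta^{(j-j_0)^2/2}\ge1/(CM_T\log T)$. Thus $j=O(T^{0.2})$. The interval $(T/2,T]$ contains at most one long restart, so it meets at most two strings.
\end{proof}

\textbf{Bounded stepsizes }
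Suppose $\sup_t\eta_t<\infty$, and let a long restart occur at time $T$. Apply Lemma \ref{lem:sum} to its epoch, with $w_t=\eta_t$ and the maximizer defining $Q(\bar z^T)$. We have $U(w/\eta)=1$, $U(w)=O(T^{0.4})$ and $S\ge\eta_{\min}T/2$, while Lemma \ref{lem:restarts} gives $\Omega=O(\log^2T)$. So $Q(\bar z^T)=O(T^{-0.6}\log^2T)$, contradicting \eqref{eq:hyp} for large $T$.

\textbf{Unbounded stepsizes }
Now let $T\to\infty$ along times with $\eta_T=M_T$. Let $a$ be a large constant, chosen below. Constants $C$ do not depend on $a$, and $T$ is taken large in terms of $a$.

On the window $(T-aT^{0.6},T]$, the increases of $\log\eta_t$ sum to at most $2a$. So do its decreases, because $\eta_T$ is maximal. Cut the window at every restart, and at $O(a)$ further places so that the stepsizes within a piece differ by a factor of at most $1+\alpha/(2G)$. By Lemma \ref{lem:restarts}, some piece has $m\ge aT^{0.4}/C$ iterations. Let $H\ge e^{-2a}M_T$ be its smallest stepsize. On this piece, set $V_t=(\frac12\|y^t\|^2-\eta_tP_t)/H$. From \eqref{eq:drift} and $|\eta_t-\eta_{t-1}|\le\alpha H/(2G)$,
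\begin{align}
V_t\le V_{t-1}+2B-\frac\alpha2\|y^{t-1}\|,\qquad |V_t|\le\frac{\|y^t\|^2}{2H}+2G\|y^t\|. \label{eq:V}
\end{align}
The second inequality gives $\|y^t\|\ge\min\{|V_t|,H\}/C$. With Lemma \ref{lem:restarts}, it also gives $|V_t|\le HL$, where $L=Ce^{4a}\log^2T$. Since $H\to\infty$, there is a constant $B'$ such that
\[
|V_{t-1}|\ge B'\quad\Longrightarrow\quad V_t\le V_{t-1}-\min\{|V_{t-1}|,H\}/C .
\]
Such a step changes $V$ by at least $H/C$ while $|V|\ge H$, and by at least a constant factor while $B'\le|V|\le H$. So, for some $m_0\le C(L+\log H)$, the following hold.
\begin{itemize}
\item Within the first $m_0$ iterations $V_t$ falls below $B'$, and afterwards it never exceeds $B'+2B$.
\item If $V_t\le-B'$, then $V$ would fall below $-HL$ within $m_0$ more iterations. Hence $V_t>-B'$, except possibly in the last $m_0$ iterations of the piece.
\end{itemize}
For large $T$ we have $m_0\le CT^{0.4}$, so we can fix $a$ such that $m_0\le m/4$. Then $|V_t|\le B'+2B$ on the middle half of the piece. By the first inequality in \eqref{eq:V}, $\|y^t\|\le C$ on a block of at least $m/3$ consecutive iterations.

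Sum the first inequality in \eqref{eq:drift} over this block. The terms in $P_t$ telescope, and replacing $d(y^{t-1})$ by $d(y^t)$ changes the sum by at most $C$. Therefore
\[
\sum_t\big(c^\top x^t-d(y^t)\big)\le C+Cm/H .
\]
By the dual update, $2r(x^t)-r(x^{t-1})-(y^t-y^{t-1})/\eta_t$ lies in the polar cone $Y^\circ$. Since $v(x)=\operatorname{dist}(r(x),Y^\circ)$, this gives $v(x^t)\le\frac12v(x^{t-1})+C/H$ within the block, and so $\sum_tv(x^t)\le C+Cm/H$. Some iterate in the block thus has $Q(z^t)\le C(1/m+1/H)$. This tends to zero, contradicting \eqref{eq:hyp}. \qed

\subsection{Proof of Theorem \ref{thm:div}}\label{app:div}

Initially $z^0=0$ and $\hat\eta=\omega=1$. For $c>2$, the first trial gives $z^1=(-1,-2)$ and $\bar\eta=5/4$, so it is accepted. The next trial stepsize is $\frac54(1-2^{-0.3})\in[\frac15,1]$. Condition (iii) triggers a restart, which sets $\omega=\sqrt2$.

From now on, use the coordinates $u=x+1\ge0$ and $p=-(c+y)/\omega$. Then $\cL=-\omega p(u-1)$, and a trial reads
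\begin{align}
u'=(u+\eta p)_+,\qquad p'=p+\eta(1+u-2u'),\qquad \bar\eta=\frac{(u'-u)^2+(p'-p)^2}{-2(u'-u)(p'-p)}. \label{eq:trial}
\end{align}
The denominator is nonnegative in every trial below. At every radius,
\begin{align}
\rho\ge\sqrt\omega\,|u-1|,\qquad\text{with equality if $u=0$ and $p\le0$.} \label{eq:rho}
\end{align}
Say that the run is \textit{stuck} as long as all iterates and averages with $t\ge1$ have $|u-1|\ge1$, and all restart points $z_n$ with $n\ge1$ have $u=0$ and $p\le0$. While it is stuck, \eqref{eq:rho} rules out (i) and (ii), so restarts occur exactly at the powers of two. Consecutive restart points have the same $x$, so $\omega$ stays equal to $\sqrt2$.

Let $A(t)=\sum_{i\le t}\log(1+\gamma_i)=2.5\,t^{0.4}+O(1)$. Consider a closed interval $I$ of costs and a time $\sigma$ such that, for $c\in I$, the iterate at time $\sigma$ is $(u,p)=(0,-R(c))$ and the next trial stepsize is $\tau(c)$. Put
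\[
R_0=\inf_IR,\qquad \eps=(\log R_0)^{-3/4},\qquad \xi=R/\tau .
\]
We call $(I,\sigma)$ a \textit{stage} if the following hold.
\begin{enumerate}
\item[(S1)] The run is stuck through the first restart at or after time $\sigma$. From $\sigma$ until then, the iterates have $u=0$ and $p<0$, and that restart keeps the current iterate.
\item[(S2)] $A(\sigma)\le\log R_0$ and $\frac15\le\tau\le1$. Also, $\log\tau$ varies by at most $25\eps^2$ on $I$.
\item[(S3)] $\log\xi$ is a bi-Lipschitz function of $c$, and its range has length in $[\eps,1]$. Also, $\log\tau$ is a $1$-Lipschitz function of $\log\xi$.
\end{enumerate}
The \textit{distortion} of a stage is the ratio of the essential supremum to the essential infimum of $|d\log\xi/dc|$. Below, implied constants are absolute, $o(1)$ refers to $R_0\to\infty$, and derivatives are taken almost everywhere.

\begin{lemma}\label{lem:stage}
If $R_0$ is large enough, a stage contains disjoint stages at later times, on each of which the new value of $R$ is $R_0^{3+o(1)}$. They cover all but an $O(\eps)$ fraction of the range of $\log\xi$. Their distortions exceed the original one by a factor of at most $1+O(\eps)$.
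\end{lemma}

\begin{proof}
\textbf{Drift. }
While $u=0$ and $p\le0$, \eqref{eq:trial} gives $u'=0$, $p'=p+\eta$ and $\bar\eta=\infty$. So $\eta_t=\tau a_t$, where $a_t=\prod_{i=\sigma+1}^{t-1}(1+\gamma_i)$. Apart from the restart in (S1), every restart in this phase is a tie by \eqref{eq:rho}, and so selects the average. It follows that
\[
p^t=\tau(\Gamma_t-\xi)
\]
for a sequence $\Gamma_t$ that does not depend on $c\in I$. Explicitly, $\Gamma_\sigma=0$ and $\Gamma_t=\Gamma_{t-1}+a_t$, except that after a restart to the average, $\Gamma_{t-1}$ is replaced by the $a_i$-weighted mean of the $\Gamma_i$ over the epoch just ended. In particular, $a_t\le\Gamma_t\le ta_t$ for $t>\sigma$.

Let $t$ now be the \textit{crossing time}, the first with $\Gamma_t>\xi$. Then $a_{t-1}\le\xi<ta_t$, so
\[
A(t)=A(\sigma)+\log R_0+O(\log t).
\]
By (S2), $A(t)/\log R_0$ lies in $[1-o(1),2+o(1)]$. Consequently $t=R_0^{o(1)}$ and $t\ge2\sigma$, and the crossing times for different $c\in I$ agree up to a factor $1+o(1)$. Since $0.8^{-3/4}>1$ and $0.4^{-3/4}<2$, we also have
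\[
\eps\le\eps_{t+2}\le\eps_t\le2\eps .
\]
Among the $2\lceil t^{0.6}\rceil$ iterations before $t$, at least $t^{0.6}$ consecutive ones lie in a single epoch, and each has $a_t=O(a_i)$. Their $a_i$ sum to at most $\xi$, so $a_t=O(\eps^2\xi)$.

The values of $\xi$ with crossing time $t$ form a \textit{cell} contained in $[\Gamma_t-a_t,\Gamma_t)$. It has length $O(\eps^2)$ in $\log\xi$. Discard the first and last cells, the cells where $t$ or $t+1$ is a power of two, and the first cell whose time exceeds that power of two. These $O(1)$ cells make up an $O(\eps)$ fraction of the range. No restart separates a remaining cell from the one before it, so it equals $[\Gamma_t-a_t,\Gamma_t)$.

Fix a remaining cell and parametrize it by $\theta=(\Gamma_t-\xi)/a_t\in(0,1]$. The overshoot is $f:=p^t=\theta\tau a_t$. For $\theta\ge\eps$ we have $f=R_0^{1+o(1)}$.

\textbf{Kick. }
Iteration $t+1$ starts from $(0,f)$. For a trial $\eta\ge f/4$, put $q=2\eta f-1$. Then $u'=\eta f$, $p'=f-\eta q$ and
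\begin{align}
\frac{\bar\eta}{\eta}=1+\frac{f^2-q}{q(q+1)} . \label{eq:kick}
\end{align}
So the trial is accepted exactly when $\eta\le\frac f2(1+f^{-2})$. The fraction on the right of \eqref{eq:kick} is $O(f^{-2})$, as are its derivatives with respect to $\log\eta$ and $\log f$.

Let $\theta_j=2(1+\gamma_t)(1-\eps_{t+1})^j$. For each $j$ with $\eps\le\theta_j<\theta_{j-1}\le1$, define the \textit{piece}
\[
\theta\in[\theta_je^{\eps^2},\ \theta_{j-1}e^{-\eps^2}].
\]
The pieces cover $(0,1]$ up to measure $O(\eps)$, and $j=R_0^{o(1)}$. On piece $j$, induction with \eqref{eq:kick} shows that the trial after $i\le j$ rejections is
\begin{align}
\frac{\theta_i\tau a_t}{2}\big(1+O(if^{-2})\big)=\frac{\theta_i}{\theta}\cdot\frac f2\big(1+O(if^{-2})\big). \label{eq:trials}
\end{align}
These trials are at least $f/4$, and exactly $j$ of them are rejected. The accepted stepsize is $\kappa=R_0^{1+o(1)}$, and the new iterate is
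\[
u=\kappa f=R_0^{2+o(1)},\qquad p=f+\kappa-2\kappa^2f=-R_0^{3+o(1)} .
\]
By \eqref{eq:kick}, the next trial stepsize is $(1-\eps_{t+1})\bar\eta$, which is given by \eqref{eq:trials} with $i=j+1$.

\textbf{Collapse. }
In iteration $t+2$, every trial $\eta\ge\frac12$ gives $u'=0$ and $p'=p+\eta(1+u)$. With $\ell=\log((1+1/u)\eta)$, we get $\bar\eta=\cosh\ell\ge1$. So all trials are at least $1-\eps_{t+2}\ge\frac12$. Put
\[
\Lambda_0=\tfrac12\log\frac{u+1}{u-1},\qquad \nu=-\log\big((1-\eps_{t+2})(1+1/u)\big).
\]
A trial is accepted exactly when $\ell\le\Lambda_0$, and a rejection replaces $\ell$ by $\log\cosh\ell-\nu$. Let $\varphi(w)=\operatorname{arccosh}(e^w)\ge w$ and $\Lambda_{i+1}=\varphi(\Lambda_i+\nu)$. If $\ell_0=(1+o(1))\log R_0$ is the initial value of $\ell$, the number of rejections is
\[
\min\{i:\ell_0\le\Lambda_i\}\le1+\ell_0/\nu=R_0^{o(1)}.
\]

We next make this number constant on each piece. Let $\Lambda_i^\circ$ and $\nu^\circ$ be the values obtained with $u=\infty$, which depend only on $t$. Both $\nu$ and $\Lambda_0+\nu$ equal $\nu^\circ(1+O(1/(\eps u)))$. The function $\varphi$ is increasing and concave with $\varphi(0)=0$, so it does not enlarge multiplicative errors. Hence $\Lambda_i=\Lambda_i^\circ(1+O(1/(\eps u)))$, uniformly in $i\ge1$. Since $\ell_0$ is continuous on a piece, the number of rejections is constant on every piece where $\ell_0$ stays at least $\eps^2$ away from all $\Lambda_i^\circ$. Discard the other pieces.

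By \eqref{eq:trials} and (S2), on piece $j$ we have $\ell_0=\log\theta_j+\text{const}+O(\eps^2)$, with the same constant throughout the cell. Consecutive values of $\log\theta_j$ differ by at least $\eps$, so each $\Lambda_i^\circ$ removes at most one piece. The relevant $\Lambda_i^\circ$ are at least $\frac12$ apart, because $\log\cosh w\le w-\frac12$ for $w\ge2$. The discarded pieces therefore have geometrically decreasing lengths, with sum $O(\eps)$.

On a remaining piece, the accepted $\ell$ lies in $[-\nu,\Lambda_0]$, so $\cosh\ell\le1+\eps_{t+2}^2$. The new iterate is $(0,-R')$ and the next trial stepsize is $\tau'$, where
\begin{align}
R'&=2\kappa^2f-f-\kappa-\eta_{t+2}(1+\kappa f)=R_0^{3+o(1)}, \label{eq:newR}\\
\tau'&=\min\{(1-\eps_{t+2})\cosh\ell,\ (1+\gamma_{t+2})\eta_{t+2}\}\in(1-\eps_{t+2})\,[1,\,1+\eps_{t+2}^2]. \label{eq:newtau}
\end{align}

\textbf{The new stage. }
We check that each remaining piece is a stage at time $t+2$. Its scale is $\eps'=(3^{-3/4}+o(1))\eps$.

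For (S1), the run is stuck through time $t$, and the next power of two lies in $[t+2,2t]$. Every stepsize in the epoch ending there is at most $R_0^{1+o(1)}$. Up to time $t+2$, this was shown above. Afterwards the run drifts, with stepsizes at most $\exp(A(2t)-A(t))\le R_0$, since $2(2^{0.4}-1)<1$. So the stepsizes of the epoch sum to at most $R_0^{1+o(1)}$, and $p$ stays negative from time $t+2$ on. The kick contributes $\kappa^2f=R_0^{3+o(1)}$ to the weighted sum of the $u$-coordinates. Hence every average of this epoch from time $t+1$ on has $u>2$. The run remains stuck, and by \eqref{eq:rho} the restart keeps the current iterate.

For (S2), use $A(t+2)\le(2+o(1))\log R_0$, together with \eqref{eq:newR}, \eqref{eq:newtau} and $4\eps^2\le25\eps'^2$.

For (S3), both rejection counts are constant on the piece, so all quantities are Lipschitz functions of $\log\theta$. Let $\partial$ denote the derivative with respect to $\log\theta$. Then
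\[
\partial\log\xi=-\theta a_t/\xi=O(\eps^2),\qquad \partial\log\tau=O(\eps^2),\qquad \partial\log f=1+O(\eps^2).
\]
By \eqref{eq:kick}, each of the $R_0^{o(1)}$ trials of the kick changes $\partial\log\eta$ by $O(f^{-2})(1+|\partial\log\eta|)$. So $\partial\log\kappa$ and $\partial\ell_0$ are $O(\eps^2)$. In the collapse, $\log\cosh$ is $1$-Lipschitz and $\partial\nu=O(1/u)$, so $\partial\ell=O(\eps^2)$ in all of its $R_0^{o(1)}$ trials. With $\xi'=R'/\tau'$, formulas \eqref{eq:newR} and \eqref{eq:newtau} now give
\[
\partial\log\tau'=O(\eps^2),\qquad \partial\log\xi'=1+O(\eps^2).
\]
The range of $\log\xi'$ thus has length $(1+o(1))\eps_{t+1}\in[\eps',1]$, and (S3) follows.

Finally, $d\log\xi'/d\log\xi=-(1+O(\eps^2))\,\xi/(\theta a_t)$ varies by a factor $1+O(\eps)$ on the piece. This proves the distortion bound.
\end{proof}

For large $N$, the interval $[N,2N]$ is a stage at time $\sigma=1$, with $R=(c-2)/\sqrt2$, constant $\tau$, and distortion at most $3$. Apply Lemma \ref{lem:stage} repeatedly. Since $3^{-3/4}<\frac12$, the stages of generation $n$ have scale $O(2^{-n}(\log N)^{-3/4})$. These scales are summable, so all distortions are bounded by an absolute constant. Generation $n$ therefore loses an $O(2^{-n}(\log N)^{-3/4})$ fraction of its Lebesgue measure in $c$, and the total loss is $O(N(\log N)^{-3/4})$.

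For a cost that is never discarded, the run is stuck forever, which gives (a) and (c). The values of $u$ and $|p|$ after the successive kicks tend to infinity, which gives (b). \qed

\end{document}
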